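\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{About the exact range of the arcsine law and its generalisations for block-rescaled empirical covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
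We determine exactly when a block-rescaled empirical covariance matrix with independent blocks has the same limiting spectral distribution as in the Gaussian case. The number of blocks, their sizes and their laws are arbitrary. In particular, we assume neither moments nor independence within a block. The necessary and sufficient condition is that the variances of the leverage scores, summed over all blocks but one, tend to zero. For two blocks, the arcsine and Kesten--McKay laws therefore put no constraint, apart from the rank, on one of the blocks. For i.i.d.\ entries, they hold if and only if the entries are in the domain of attraction of the normal law.
\end{abstract}

\section*{Introduction}
Let $d=p_1+\dots+p_k$, cut a $d\times d$ covariance matrix $\Sigma$ into blocks accordingly, and let $\Sigma_0$ be its block-diagonal part. The block-rescaled matrix
\[
R=\Sigma_0^{-1/2}\,\Sigma\,\Sigma_0^{-1/2}
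\]
records the linear dependence between the blocks. For $k=d$, it is the correlation matrix. For $k=2$, its eigenvalues other than $1$ are $1$ plus or minus the canonical correlations. Many measures of dependence and tests of independence are functions of the spectrum of its empirical version.

\citet{Mordant} proved that, for two independent Gaussian blocks of equal size and a sample size $n$ with $d/n\to1$, this spectrum follows the arcsine law on $[0,2]$. He conjectured a Kesten--McKay law for $d/n\to c\in(0,1)$. Through canonical correlations, both laws follow from the theorem of \citet{Wachter}, which \citet{YangPan} extended to i.i.d.\ entries with finite variance. For a general, possibly diverging, number of blocks, \citet{BHXZ} identified the limit as a free convolution of Bernoulli laws. They assume that each block is an affine image of independent variables with bounded moments of all orders; for their central limit theorems, $4+\delta$ moments suffice if the laws are continuous.

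Sharp conditions are known for blocks of size one. For i.i.d.\ entries, the Marchenko--Pastur law holds in the domain of attraction of the normal law \citep{BaiZhou}. \citet{HeinyMikosch} and \citet{DH} give characterisations in terms of self-normalised vectors, and \citet{HeinyYao} find the limit for symmetric entries attracted to a stable law.

We give a necessary and sufficient condition that covers all block structures and all distributions. It involves one number per block, the variance of a leverage score. Concentration of leverage scores has been studied in its own right by \citet{AY}. If $k$ is fixed and the leverage scores of \emph{all} the blocks concentrate, the limit can be deduced from the asymptotic freeness over the diagonal of \citet{ACDGM}. The points that are new here, as far as we know, are that one block may be arbitrary, that $k$ may diverge with no further assumption, and that the resulting condition is necessary.

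\section{Spectra of block-rescaled matrices with arbitrary independent blocks}

For each $n$, let $Z_1,\dots,Z_n$ be i.i.d.\ random vectors of $\R^d$. Each $Z_j$ consists of $k$ \emph{independent} blocks $Z_j^1,\dots,Z_j^k$, of sizes $p_1,\dots,p_k$. The integers $k,p_1,\dots,p_k$ and the laws of the blocks may depend on $n$. Our only further assumption is that, for some constant $\kappa$,
\[
\kappa^{-1}\le d/n\le\kappa .
\]
Almost sure statements hold for every coupling of the samples of different sizes.

Let $\Sigma_n=n^{-1}\sum_j(Z_j-\bar Z)(Z_j-\bar Z)^\top$. Denote its diagonal blocks by $\Sigma_{n,1},\dots,\Sigma_{n,k}$ and its block-diagonal part by $\Sigma_{n,0}$. We study the empirical spectral distribution $\mu_n$ of $\Sigma_n\Sigma_{n,0}^{+}$, where $+$ is the Moore--Penrose inverse.

Put $N=n-1$ and $K=I_n-\one\one^\top/n$, where $\one=(1,\dots,1)^\top$. If $\Xb_t$ is the $p_t\times n$ data matrix of block $t$, then
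\[
P_t:=K\Xb_t^\top(\Xb_tK\Xb_t^\top)^+\Xb_tK
\]
is the orthogonal projection onto the span of its centred rows. Its diagonal entries are the \emph{leverage scores}
\[
(P_t)_{jj}=\frac1n\,(Z_j^t-\bar Z^t)^\top\Sigma_{n,t}^+(Z_j^t-\bar Z^t)\in[0,1].
\]
Let $r_t=\tr P_t$ be the rank of $\Sigma_{n,t}$ and define
\[
y_t:=\frac{\E r_t}{N},\qquad v_t:=\Var\big((P_t)_{11}\big),\qquad \Delta_n:=\sum_{s\ne t}v_sv_t ,
\]
the sum being over ordered pairs. Note that $v_t\le y_t\le p_t/N$.

The reference law is
\[
\nu_n:=\frac Nd\,\beta_n+\Big(1-\frac Nd\Big)\delta_0,
\qquad\text{where}\qquad
\beta_n:=\Ber(y_1)\boxplus\dots\boxplus\Ber(y_k)
\]
is the law of a sum of free projections with traces $y_1,\dots,y_k$. It is a probability measure because $\beta_n(\{0\})\ge1-\sum_ty_t\ge 1-d/N$. If $\Sigma_{n,0}$ is almost surely invertible, then $y_t=p_t/N$, and $\nu_n$ depends on the dimensions only.

\subsection{Main result}

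In words: \textit{the spectrum is the Gaussian one exactly when, outside of one exceptional block, the leverage scores are nearly constant.} In the precise statement, $L$ denotes the L\'evy distance.

\begin{thm}\label{thm:main}
In the setting above, the following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(i)] $L(\mu_n,\nu_n)\to0$ almost surely;
\item[(ii)] $L(\mu_n,\nu_n)\to0$ in probability;
\item[(iii)] $\Delta_n\to0$;
\item[(iv)] $\sum_tv_t-\max_tv_t\to0$.
\end{enumerate}
Whether or not they hold, $\E\mu_n$ and $\nu_n$ have the same first three moments, and
\begin{equation}\label{eq:fourth}
\E\int x^4\,\diff\mu_n-\int x^4\,\diff\nu_n=\frac nd\,\Delta_n+O(1/n),
\end{equation}
with a constant that depends only on $\kappa$.
\end{thm}

For $k=2$, the condition reads $\min(v_1,v_2)\to0$. For invertible blocks of sizes proportional to $n$, it thus characterises Wachter's law for the empirical canonical correlations. With equal sizes, we obtain the following.

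\begin{cor}\label{cor:two}
Let $k=2$, $p_1=p_2=p$ and $2p/n\to c\in(0,1]$. Then $\mu_n$ converges weakly, almost surely, to the Kesten--McKay law with density
\begin{equation}\label{eq:KM}
\frac{\sqrt{\big(c(2-c)-(x-1)^2\big)_+}}{\pi c\,x(2-x)},\qquad 0<x<2,
\end{equation}
if and only if $\E r_1/p\to1$, $\E r_2/p\to1$ and $\min(v_1,v_2)\to0$. For $c=1$, this law is the arcsine law on $[0,2]$.
\end{cor}

The rank conditions are automatic if $\Sigma_{n,0}$ is invertible. A Gaussian block has $v_t\le2/N$, see \eqref{eq:beta} below, and centring $n$ Gaussian observations amounts to using $n-1$ observations of mean zero. The corollary therefore contains Theorem~1.1 of \citet{Mordant}.

\subsection{Examples and open problems}

When a block has independent coordinates, $v_t$ can be read off from their one-dimensional laws. For a real random variable $\xi$, let $x\in\R^n$ be a vector of independent copies of $\xi$ and set
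\[
a:=\frac{Kx}{|Kx|},\qquad w_n(\xi):=\E\sum_{j=1}^na(j)^4 ,
\]
where $|\cdot|$ is the Euclidean norm and $a=0$ if $Kx=0$.

\begin{prop}\label{prop:indep}
Suppose that block $t$ is an invertible affine image of a vector of independent variables $\xi_1,\dots,\xi_p$, with $p\le(1-\eps)n$ for some $\eps>0$. Put $W=n^{-1}\sum_{l}w_n(\xi_l)$. Then, for an absolute constant $C$,
\[
\eps^4\,W-\frac p{n^2}\ \le\ v_t\ \le\ \frac C{\eps^2}\Big(W+\frac p{n^2}\Big).
\]
\end{prop}

\begin{cor}\label{cor:DAN}
Fix a non-degenerate real random variable $\xi$, and suppose that every block is an invertible affine image of a vector of independent copies of $\xi$. Assume that $\max_tp_t\le(1-\eps)\min(n,d)$ for a fixed $\eps>0$. Then $L(\mu_n,\nu_n)\to0$ almost surely if and only if $\xi$ is in the domain of attraction of the normal law. With the dimensions of Corollary~\ref{cor:two}, the same condition is necessary and sufficient for almost sure convergence to \eqref{eq:KM}.
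\end{cor}

\begin{rmk}
Here are two examples with dependent coordinates. Consider one block, with observations $X_j\in\R^p$ and projection $P$, and let $p/n\to y\in(0,1)$. The uncentred leverage score of $X_1$ is
\[
h=\lim_{\lambda\downarrow0}\frac{q_\lambda}{1+q_\lambda},\qquad q_\lambda=X_1^\top\Big(\sum_{j\ge2}X_jX_j^\top+\lambda nI\Big)^{-1}X_1 .
\]
We have $\E|h-P_{11}|\le2/n$, because the centred and the uncentred row spaces both have codimension at most one in the span of the rows and $\one$.

(a) Suppose that $(X_1^\top BX_1-\tr B)/p\to0$ in probability for every deterministic sequence of matrices $B$ of bounded norm. This holds for isotropic log-concave vectors \citep{PP}. The Marchenko--Pastur law then holds \citep{Yaskov}, so $q_\lambda$ converges in probability to a constant, which increases to $y/(1-y)$ as $\lambda\downarrow0$. Since $\E h\le p/n$, we get $h\to y$ in probability and $\Var(P_{11})\to0$; compare \citet{AY}. By Corollary~\ref{cor:two}, one such block gives the law \eqref{eq:KM} with \emph{any} independent second block of the same size and of full rank.

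(b) Suppose that $X_1=\tau Y$, where $Y$ has a density and $\tau>0$ is independent of $Y$, with a fixed non-degenerate law. Then $\E h=p/n$ and $q_0=\tau^2T$ with $T$ independent of $\tau$. Such a product cannot converge in probability to $y/(1-y)$, even along a subsequence, so $\liminf\Var(P_{11})>0$. In particular, the arcsine law fails for two independent multivariate Student blocks, for any fixed number of degrees of freedom.
\end{rmk}

Two questions are left open. When $\Delta_n\not\to0$, formula \eqref{eq:fourth} measures the departure from $\nu_n$, but we do not identify the limit. We also do not treat dependent blocks. For two linearly dependent blocks, see \citet{Zhang}; it would be interesting to find a necessary and sufficient condition in that case too.

\subsection{Derivation of the main result}

For a symmetric matrix $T$ with $T\one=0$, let $\mu_T$ be the empirical spectral distribution of its restriction to $\one^\perp$. As in \citet{BHXZ}, we use the fact that $\Sigma_n\Sigma_{n,0}^+$ has the same non-zero eigenvalues as
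\[
H:=P_1+\dots+P_k .
\]
Hence
\begin{equation}\label{eq:dual}
d\,(\mu_n-\nu_n)=N(\mu_H-\beta_n),
\end{equation}
and it suffices to compare $\mu_H$ with $\beta_n$. Necessity will follow from \eqref{eq:fourth}. For sufficiency, we replace all the projections but one by uniformly distributed ones, one at a time, in the manner of Lindeberg.

Throughout, $n\ge4$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A random matrix is \emph{exchangeable} if its law is invariant under conjugation by permutation matrices. A random orthogonal projection $P$ of $\R^n$ is \emph{admissible} if it is exchangeable, $P\one=0$ and $\Var(\tr P)\le2\,\E\tr P$. We then write $y=\E\tr P/N$ and $v=\Var(P_{11})$. Exchangeability and $P\one=0$ imply $\E P=yK$.

\subsubsection*{The projection of a single block}

Let $X_1,X_2,\dots$ be i.i.d.\ copies of one block, and let $P$ be the projection built from the first $n$. For a finite set $J$ of indices, let $M^J$ be the orthogonal projection onto the space of vectors $(c_j)$ supported on $J$ with $\sum c_j=0$ and $\sum c_jX_j=0$. With $[n]=\{1,\dots,n\}$, we have $M^{[n]}=K-P$. Removing $j$ from $J$ intersects this space with $e_j^\perp$, so
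\begin{equation}\label{eq:delete}
M^{J\setminus\{j\}}_{il}=M^J_{il}-\frac{M^J_{ij}M^J_{lj}}{M^J_{jj}},\qquad\text{where }0/0=0 .
\end{equation}

\begin{lem}\label{lem:basic}
The projection $P$ is admissible. Changing one observation changes it by a matrix of rank at most two.
\end{lem}

\begin{proof}
The second claim follows from \eqref{eq:delete}. For the first, only the variance bound needs a proof. The rank $r=\tr P$ is the dimension of the affine hull of the sample. Let $r^{(j)}$ be this dimension after deleting $X_j$. Then $r-r^{(j)}\in\{0,1\}$, and the value $1$ requires $j$ to belong to every affine basis extracted from the sample. This happens for at most $r+1$ indices, and for none if $r=0$. The Efron--Stein inequality gives $\Var r\le\E\sum_j(r-r^{(j)})^2\le2\E r$.
\end{proof}

The next lemma says that a nearly constant diagonal forces the off-diagonal entries to be small. This is false for general exchangeable projections, as one sees by permuting a block-diagonal matrix with $2\times2$ blocks. The proof uses one extra observation.

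\begin{lem}\label{lem:deloc}
Let $M=K-P$. There is an absolute constant $C$ such that, for $0<\delta\le1$,
\[
\Prob\Big(\max_{j\ne1}|M_{1j}|\ge\delta\Big)\le C\delta^{-8}\sqrt{v+1/n}.
\]
\end{lem}

\begin{proof}
Put $a=n$, $b=n+1$ and $\bar m=\E M_{11}$. Besides $M=M^{[n]}$, consider
\[
M^-=M^{[n-1]},\qquad M'=M^{[n-1]\cup\{b\}},\qquad U=M^{[n+1]},
\]
and the events
\[
\mathcal A=\{|M_{1a}|\ge\delta\},\qquad \mathcal A'=\{|M'_{1b}|\ge\delta\},\qquad \mathcal D=\{|M^-_{11}-\bar m|\ge\delta^2/2\}.
\]
By \eqref{eq:delete}, $M_{11}-M^-_{11}\in[0,1]$ and $\tr M\le\tr M^-+1$. Therefore
\[
\E(M_{11}-M^-_{11})^2\le\E(M_{11}-M^-_{11})=\frac{\E\tr M}n-\frac{\E\tr M^-}{n-1}\le\frac1n ,
\]
and $\Prob(\mathcal D)\le8\delta^{-4}(v+1/n)$.

On $\mathcal A$, \eqref{eq:delete} gives $M_{11}-M^-_{11}\ge\delta^2$. Thus $\mathcal A$ implies that either $|M_{11}-\bar m|\ge\delta^2/2$ or $\mathcal D$ occurs. Given $X_1,\dots,X_{n-1}$, which determine $\mathcal D$, the events $\mathcal A$ and $\mathcal A'$ are independent and equally likely. A union bound, exchangeability and the Cauchy--Schwarz inequality yield
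\begin{equation}\label{eq:CS}
\Prob\Big(\max_{j\ne1}|M_{1j}|\ge\delta\Big)\le\frac{4v}{\delta^4}+n\,\Prob(\mathcal A\cap\mathcal D)
\le\frac{4v}{\delta^4}+n\sqrt{\Prob(\mathcal A\cap\mathcal A')\,\Prob(\mathcal D)} .
\end{equation}

Set $\theta=\delta^3/2$. We claim that, on $\mathcal A\cap\mathcal A'$, at least two of the numbers $|U_{1a}|,|U_{1b}|,|U_{ab}|$ are at least $\theta$. Indeed, on this event,
\[
U_{bb}\ge M'_{bb}\ge (M'_{1b})^2\ge\delta^2
\qquad\text{and}\qquad
\Big|U_{1a}-\frac{U_{1b}U_{ab}}{U_{bb}}\Big|=|M_{1a}|\ge\delta .
\]
If $|U_{1a}|<\theta$, it follows that $|U_{1b}U_{ab}|\ge\theta$, so both factors have modulus at least $\theta$. The case $|U_{1b}|<\theta$ is symmetric, which proves the claim.

Each row of the projection $U$ has at most $\theta^{-2}$ entries of modulus at least $\theta$. Since $U$ is exchangeable, we obtain
\[
\Prob(\mathcal A\cap\mathcal A')\le\frac{3\theta^{-4}}{n(n-1)} .
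\]
Inserting this in \eqref{eq:CS} proves the lemma.
\end{proof}

\begin{lem}\label{lem:second}
Let $P$ be any admissible projection, and let $B$ be a deterministic real symmetric matrix with $B\one=0$. Then, with an absolute implied constant,
\[
\E\tr(PBPB)=y^2\tr B^2+v\sum_iB_{ii}^2+O\Big(\frac yn\big(\tr B^2+(\tr B)^2\big)\Big).
\]
\end{lem}

\begin{proof}
The expectation $\E P_{i_1i_2}P_{i_3i_4}$ depends only on the partition $\sigma=\ker i$ of $\{1,2,3,4\}$ that records the equal indices. Call it $m_\sigma$. Since $P_{ij}^2\le P_{ii}$, we have $|m_\sigma|\le y$.

If $\sigma$ has a singleton, sum over the corresponding index and use $P\one=0$. This shows that $-(n-|\sigma|+1)m_\sigma$ is a sum of at most three other values $m_\tau$, so $m_\sigma=O(y/n)$. For the four remaining partitions,
\begin{align*}
m_{13|24}=m_{14|23}&=\E P_{12}^2=O(y/n),\\
m_{1234}&=\E P_{11}^2=v+y^2+O(y/n),\\
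m_{12|34}&=\frac{\E(\tr P)^2-n\,\E P_{11}^2}{n(n-1)}=y^2+O(y/n).
\end{align*}
By M\"obius inversion, $m_\sigma=\sum_{\tau\le\sigma}c_\tau$, the sum being over the refinements of $\sigma$. Up to errors $O(y/n)$, the estimates above give
\[
c_{12|34}=y^2,\qquad c_{13|24}=0,\qquad c_{14|23}=0,\qquad c_{1234}=v .
\]
Now
\[
\E\tr(PBPB)=\sum_\tau c_\tau\sum_{i:\,\ker i\ge\tau}B_{i_2i_3}B_{i_4i_1}.
\]
The inner sum vanishes if $\tau$ has a singleton, because $B\one=0$. For the four partitions just listed, it equals $\tr B^2$, $\tr B^2$, $(\tr B)^2$ and $\sum_iB_{ii}^2$, respectively.
\end{proof}

\subsubsection*{Exchangeable matrices with small entries}

We now prove a freeness estimate that requires only exchangeability and entries of size $o(1)$. For related results with entries of size about $n^{-1/2}$, see \citet{AF} and \citet{Kunisky}. The expansion over partitions and the graph $\Gamma$ used below come from the theory of traffics \citep{Male,ACDGM}.

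Let $G=(V,E)$ be a finite directed multigraph, possibly with loops, in which each edge $e$ carries an $n\times n$ matrix $T_e$. Put
\[
S(G)=\sum_{i:V\to[n]}\ \prod_{e=(u,w)\in E}(T_e)_{i(u)i(w)},
\]
and let $S^0(G)$ be the same sum over injective maps $i$. Degrees and connectivity ignore the orientations. Let $\rho(G)$ be the sum, over the connected components of $G$, of $\max(1,o/2)$, where $o$ is the number of vertices of odd degree in the component. Then
\begin{equation}\label{eq:MS}
|S(G)|\le n^{\rho(G)}\prod_e\|T_e\| .
\end{equation}
Indeed, \citet[Theorem~6]{MS} prove this bound with $o$ replaced by the number of two-edge-connected components that meet exactly one bridge, and each of those contains a vertex of odd degree.

By M\"obius inversion, $S^0(G)$ is a linear combination, with coefficients independent of $n$, of the sums $S(G')$ over the quotients $G'$ of $G$ obtained by identifying vertices. Identifying two vertices does not increase $\rho$. Hence \eqref{eq:MS} also holds for $S^0(G)$, up to a factor depending only on $G$.

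\begin{lem}\label{lem:graph}
Let $A$ be real symmetric with zero diagonal, $\|A\|\le1$ and $\max|A_{ij}|\le\delta$. Let $G$ be a connected graph with at least one edge, all of whose edges carry $A$. Suppose that all its degrees are even and that, with at most one exception, they are at least $4$. Then $|S(G)|\le\delta n$.
\end{lem}

\begin{proof}
A loop makes $S(G)$ vanish, so assume that there is none. For $W\subset V$, let $\partial W$ be the number of edges joining $W$ to its complement. This number is even, and it is positive unless $W$ is $\emptyset$ or $V$.

If no set has $\partial W=2$, take $W=V$. Otherwise, passing to a complement if needed, some such set avoids the exceptional vertex; take $W$ minimal among these. In both cases $|W|\ge2$, $\partial W\le2$, and $\partial W'\ge4$ for every non-empty proper subset $W'$ of $W$. A partition of $W$ into $q\ge2$ parts therefore has at least $(4q-2)/2=2q-1$ edges between distinct parts.

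By the theorem of \citet{Tutte} and \citet{NW}, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $q$ parts has at least $2(q-1)$ edges between distinct parts. This applies to the induced graph $G[W]$ with one edge removed. So $G[W]$ contains two edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$ and a further edge. Fix the label of any one vertex of $W$ and sum over the labels of the others. By Cauchy--Schwarz,
\begin{equation}\label{eq:trees}
\sum_i\prod_{(u,w)\in G[W]}|A_{i(u)i(w)}|\le\delta\prod_{l=1}^2\Big(\sum_i\prod_{(u,w)\in\mathcal T_l}A_{i(u)i(w)}^2\Big)^{1/2}\le\delta .
\end{equation}
In the last step we summed over leaves successively, using that the rows of $A$ have Euclidean norm at most $1$. If $W=V$, this finishes the proof.

Otherwise, let $u,w\in W$ be the inner endpoints, possibly equal, of the two edges that leave $W$. Let $T_{ab}$ be the part of $S(G[W])$ in which $i(u)=a$ and $i(w)=b$. By \eqref{eq:trees}, the absolute row and column sums of $T$ are at most $\delta$, so $\|T\|\le\delta$. Replace $W$ and these two edges by a single edge carrying $ATA$. This does not change $S(G)$, and the new graph is connected with even degrees. We conclude by \eqref{eq:MS}.
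\end{proof}

\begin{lem}\label{lem:free}
Let $A$ be an exchangeable random matrix that almost surely satisfies the assumptions of Lemma~\ref{lem:graph}. Let $B_1,\dots,B_m$ be deterministic complex matrices with $\tr B_j=0$ and $\|B_j\|\le1$. Then, with $C_m$ depending only on $m$,
\[
\big|\E\tr(AB_1AB_2\cdots AB_m)\big|\le C_m(\delta n+1).
\]
\end{lem}

\begin{proof}
Expand the trace as a sum over $2m$ indices, and group the terms by the partition $\pi$ of $[2m]$ that records the equal indices. Define two graphs whose vertices are the parts of $\pi$. The graph $G_A$ has the edges $(2j-1,2j)$, carrying $A$, and $G_B$ has the edges $(2j,2j+1)$ modulo $2m$, carrying $B_j$. A part $b$ has degree $|b|$ in both. By exchangeability, the contribution of $\pi$, for $|\pi|\le n$, is
\begin{equation}\label{eq:contrib}
\frac{\E S^0(G_A)\ S^0(G_B)}{n(n-1)\cdots(n-|\pi|+1)}=O\big(n^{\rho(G_A)+\rho(G_B)-|\pi|}\big).
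\end{equation}

Let $\Gamma$ be the bipartite multigraph whose nodes are the components of $G_A$ and those of $G_B$, with one edge for each $b\in\pi$, joining the two components that contain $b$. It is connected. Call the edge $b$ odd or even according to the parity of $|b|$. Every node meets an even number of odd edges, so
\[
\rho(G_A)+\rho(G_B)=\#\{\text{odd edges}\}+\#\{\text{nodes meeting no odd edge}\}.
\]
Suppose that there is an odd edge, and root a spanning tree of $\Gamma$ at one of its endpoints. Sending each node that meets no odd edge to the edge towards its parent is an injection into the even edges. Hence $\rho(G_A)+\rho(G_B)\le|\pi|$. The same inequality holds if all edges are even and $\Gamma$ is not a tree. In both cases \eqref{eq:contrib} is $O(1)$.

It remains to treat the case where all parts are even and $\Gamma$ is a tree. Then $\rho$ counts components, and $\rho(G_A)+\rho(G_B)=|\pi|+1$. In the M\"obius expansions of $S^0(G_A)$ and $S^0(G_B)$, a quotient that merges two components loses a factor $n$ and contributes $O(1)$ to \eqref{eq:contrib}. We thus consider only the quotients that merge no components.

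If some component of $G_B$ is a single vertex with a single loop, all these terms contain a factor $\tr B_j=0$. Otherwise, root $\Gamma$ anywhere and let $F$ have maximal depth among the components of $G_A$. Each child of $F$ is a leaf of $\Gamma$, that is, a component of $G_B$ with a single vertex $b$. It has at least two loops, so $|b|\ge4$. Thus all the vertices of $F$, except possibly the one leading to its parent, have degree at least $4$. This property passes to quotients of $F$. Lemma~\ref{lem:graph} then gains a factor $\delta$, and these terms contribute $O(\delta n)$.
\end{proof}

\subsubsection*{Comparison with uniform projections}

Let $Q_1,\dots,Q_k$ be independent projections, independent of the data. The rank of $Q_t$ has the law of $r_t$ and, given its rank, the range of $Q_t$ is a uniformly distributed subspace of $\one^\perp$. Each $Q_t$ is admissible, with $\E Q_t=y_tK$.

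Given that its rank is $q$, the matrix $Q_t$ has the law of the projection of a standard Gaussian block of size $q$, and $(n/N)(Q_t)_{11}$ has the law $\mathrm{Beta}(q/2,(N-q)/2)$, degenerate if $q\in\{0,N\}$. With Lemma~\ref{lem:basic}, this gives
\begin{equation}\label{eq:beta}
\Var\big((Q_t)_{11}\mid\tr Q_t=q\big)\le\frac{2q}{N^2},\qquad \Var\big((Q_t)_{11}\big)\le\frac{4y_t}N .
\end{equation}
Define
\[
\eta_m(t):=\frac1N\sup\big|\E\tr(P_tB_1\cdots P_tB_m)-\E\tr(Q_tB_1\cdots Q_tB_m)\big| ,
\]
where the supremum is over deterministic complex matrices with $B_j^\top=B_j$ and $\|B_j\|\le1$. Clearly $\eta_m(t)\le2y_t$.

\begin{lem}\label{lem:replace}
If $\sum_{t\ge2}v_t\to0$, then $\sum_{t\ge2}\eta_m(t)\to0$ for every $m\ge1$.
\end{lem}

\begin{proof}
\emph{Step 1: $\max_{t\ge2}\eta_m(t)\to0$.} Take any sequence $t=t(n)\ge2$, drop the index $t$, and let $A_0$ be either $P-yI$ or $Q-yI$. For each fixed $\delta\in(0,1]$,
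\[
\Prob\Big(\max_j|(A_0)_{1j}|>\delta\Big)\to0 .
\]
For the diagonal entry, this is Chebyshev's inequality. For the others, it follows from Lemma~\ref{lem:deloc}, which we apply to $Q$ conditionally on its rank, using \eqref{eq:beta}.

Set to zero all rows and columns of $A_0$ that contain an entry of modulus larger than $\delta$. Their expected number is $o(n)$. Then set the diagonal to zero, and call the result $A$. The matrix $A/2$ satisfies the assumptions of Lemma~\ref{lem:free}, and $\E\|A_0-A\|_*\le\delta n+o(n)$. Letting $n\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{eq:traceless}
\E\tr(A_0B_1\cdots A_0B_m)=o(n),
\end{equation}
uniformly over traceless matrices $B_j$ of bounded norm.

We deduce, by induction on $m$, that the two values of $\E\tr(A_0B_1\cdots A_0B_m)$ corresponding to $P$ and $Q$ differ by $o(n)$, uniformly over \emph{all} complex $B_j$ of bounded norm. For $m=1$ they are equal, since $\E P=\E Q$. For $m\ge2$, split each $B_j$ into a multiple of $I$ and a traceless matrix, and expand. The term with only traceless matrices is covered by \eqref{eq:traceless}. Every other term contains, up to a cyclic shift, the factor
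\[
A_0^2=(1-2y)A_0+y(1-y)I .
\]
This identity is the same for $P$ and $Q$, and it reduces the term to shorter words. The induction is complete. Writing $P$ and $Q$ as $A_0+yI$ now gives $\eta_m(t)\to0$.

\emph{Step 2: a bound for small blocks.} Let $P$ be admissible. In $\tr(PB_1\cdots PB_m)$ we may replace $B_j$ by $KB_jK=b_jK+B_j^\circ$, where $|b_j|\le1$ and $\tr B_j^\circ=0$. Applying Lemma~\ref{lem:second} to the real and imaginary parts of $B_j^\circ$ gives
\[
\E\|PB_j^\circ P\|_F^2\le Cn\,(y^2+v+y/n).
\]
Replacing the factors $PB_jP$ by $b_jP$ one at a time, we also have
\[
\big|\tr(PB_1\cdots PB_m)-b_1\cdots b_m\tr P\big|\le\sum_j\|PB_j^\circ P\|_*\le\sqrt{\tr P}\,\sum_j\|PB_j^\circ P\|_F .
\]
We use this for $P_t$ and for $Q_t$, whose traces have the same mean. By Cauchy--Schwarz and \eqref{eq:beta},
\[
\eta_m(t)\le Cm\sqrt{y_t}\,\sqrt{y_t^2+v_t+y_t/n}.
\]

\emph{Step 3: summation.} Recall that $\sum_ty_t\le d/N\le2\kappa$, and fix $\eps>0$. At most $2\kappa/\eps$ blocks have $y_t>\eps$, and their total contribution tends to zero by Step~1. By Step~2 and Cauchy--Schwarz, the others contribute at most
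\[
Cm\sqrt{2\kappa}\,\Big(2\kappa\eps+\sum_{t\ge2}v_t+\frac{2\kappa}n\Big)^{1/2}.
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

The last lemma is essentially the Gaussian case of \citet{BHXZ}. We include a proof because our ranks are random and unrestricted.

\begin{lem}\label{lem:haar}
Let $H'=Q_1+\dots+Q_k$. Every moment of $\E\mu_H$, $\E\mu_{H'}$ and $\beta_n$ is bounded in $n$, and $L(\E\mu_{H'},\beta_n)\to0$.
\end{lem}

\begin{proof}
On $\one^\perp$, we have $\E e^{P_t}=\E e^{Q_t}=(1+(e-1)y_t)I$. Applying the Golden--Thompson inequality $k$ times gives
\begin{equation}\label{eq:exp}
\max\Big(\E\int e^x\,\diff\mu_H,\ \E\int e^x\,\diff\mu_{H'}\Big)\le\prod_t\big(1+(e-1)y_t\big)\le e^{4\kappa}.
\end{equation}

We next compare the moments of $\E\mu_{H'}$ and $\beta_n$. Fix a word of length $m$ in $\ell$ letters, each of which occurs. Evaluate it at independent uniform projections of $\one^\perp$ with deterministic ranks $q_1,\dots,q_\ell$, and let $f_N(q_1/N,\dots,q_\ell/N)$ be $N^{-1}$ times the expected trace.

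A uniform projection of rank $q$ is $Q=\sum_{i\le q}o_io_i^\top$, where $(o_i)$ is a uniform orthonormal basis. The $o_i$ are exchangeable, so $\E Q^{\otimes a}$ is a polynomial in $q$ of degree at most $a$, with no constant term. Hence, for $N\ge m$, the function $f_N$ is a polynomial of degree at most $m$ in each variable, divisible by the product of the variables.

Independent uniform projections are asymptotically free \citep{Voiculescu,CS}. That is, if $q/N\to x\in[0,1]^\ell$, then $f_N(q/N)\to f(x)$, the trace of the same word in free projections with traces $x_1,\dots,x_\ell$. By Lagrange interpolation at the points $\lfloor Ni/m\rfloor/N$, $0\le i\le m$, in each variable, the coefficients of $f_N$ converge. The limiting polynomial is $f$.

Since $\Var(r_t/N)\le2y_t/N$, we have $\E(r_t/N)^a=y_t^a+O(y_t/n)$ for $1\le a\le m$. Therefore, uniformly over distinct indices $t_1,\dots,t_\ell$,
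\[
\E f_N(r_{t_1}/N,\dots,r_{t_\ell}/N)=f(y_{t_1},\dots,y_{t_\ell})+o(1)\,y_{t_1}\cdots y_{t_\ell}.
\]
Sum over these indices, using $\sum_t y_t\le2\kappa$, and over the finitely many patterns of words of length $m$. This shows that the $m$th moments of $\E\mu_{H'}$ and $\beta_n$ differ by $o(1)$. In particular, those of $\beta_n$ are bounded.

By \eqref{eq:exp}, every subsequence has a further subsequence along which $\E\mu_{H'}$ converges, weakly and in moments, to a law determined by its moments. Along it, $\beta_n$ has the same weak limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel the blocks so that $v_1$ is the largest of the $v_t$, and put $V=\sum_tv_t\le2\kappa$. Then
\[
(V-v_1)^2\le\Delta_n\le2V(V-v_1),
\]
so (iii) and (iv) are equivalent. Clearly (i) implies (ii).

\emph{The first four moments.} Put $A_t=P_t-y_tK$ and $\bar y=\sum_ty_t$, so that $H-\bar yK=\sum_tA_t$. The $A_t$ are independent. Moreover, $\E A_t^a$ is $K$ times the $a$th central moment of $\Ber(y_t)$.

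Consider a word of length at most four in the $A_t$. Up to a cyclic shift, either some letter occurs exactly once, or the word is $A_t^a$, $A_s^2A_t^2$ or $A_sA_tA_sA_t$ with $s\ne t$. In all cases but the last, $N^{-1}\E\tr$ of the word equals the trace of the same word in centred free projections. In the last case the free value is zero. On the other hand, Lemma~\ref{lem:second}, applied conditionally on $B=A_t$, gives
\[
\E\tr(A_sA_tA_sA_t)=\E\tr(P_sA_tP_sA_t)-y_s^2\,\E\tr A_t^2=n\,v_sv_t+O(y_sy_t).
\]
Here we used $\E\sum_i(A_t)_{ii}^2=nv_t$, $\E\tr A_t^2\le Ny_t$ and $\E(\tr A_t)^2\le2Ny_t$.

Thus $\E\mu_H$ and $\beta_n$ have the same first three moments about $\bar y$, hence about $0$, and their fourth moments differ by $(n/N)\Delta_n+O(1/n)$. With \eqref{eq:dual}, this proves the last sentence of the theorem.

\emph{(ii) implies (iii).} By (ii) and \eqref{eq:dual}, for each fixed $b>0$, the integrals of $\min(x^4,b)$ against $\E\mu_H$ and $\beta_n$ differ by $o(1)$. Both measures have bounded sixth moments by Lemma~\ref{lem:haar}. So their fourth moments differ by $o(1)$, and $\Delta_n\to0$.

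\emph{(iv) implies (i).} For real symmetric matrices $T,P$ and $\theta\in\R$, the Dyson expansion reads
\[
\tr e^{\mathrm i\theta(T+P)}=\tr e^{\mathrm i\theta T}+\sum_{m\ge1}(\mathrm i\theta)^m\int\tr\big(Pe^{\mathrm i\theta s_1T}\cdots Pe^{\mathrm i\theta s_{m-1}T}Pe^{\mathrm i\theta(s_m+s_0)T}\big)\,\diff s .
\]
The integral is over the simplex $s_j\ge0$, $s_0+\dots+s_m=1$, of volume $1/m!$. The exponentials are symmetric unitary matrices. Replace $P_t$ by $Q_t$ successively for $t=2,\dots,k$, conditioning each time on the sum $T$ of the other terms. With $H''=P_1+Q_2+\dots+Q_k$, we obtain
\[
\Big|\E\int e^{\mathrm i\theta x}\,\diff\mu_H-\E\int e^{\mathrm i\theta x}\,\diff\mu_{H''}\Big|\le\sum_{m\ge1}\frac{|\theta|^m}{m!}\sum_{t\ge2}\eta_m(t).
\]
The inner sum is at most $4\kappa$. By Lemma~\ref{lem:replace} and dominated convergence, the right-hand side tends to zero.

Conjugating $H''$ by an independent Haar orthogonal transformation of $\one^\perp$ preserves its spectrum and gives a matrix with the law of $H'$. Hence $\E\mu_{H''}=\E\mu_{H'}$, whatever the law of $P_1$. All these measures are tight, so Lemma~\ref{lem:haar} yields
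\begin{equation}\label{eq:mean}
L(\E\mu_H,\beta_n)\to0 .
\end{equation}

It remains to prove concentration. View $H$ as a function of the following independent variables: the $n$ separate observations of each block with $p_t>\sqrt n$, and the whole matrix $\Xb_t$ for each other block. Changing one variable changes $H$ by a matrix of rank at most $2$ in the first case, by Lemma~\ref{lem:basic}, and at most $2p_t$ in the second. The squares of these bounds add up to at most
\[
4n\cdot\frac d{\sqrt n}+4\sqrt n\cdot d=8d\sqrt n .
\]
A perturbation of rank $q$ changes the distribution function $F_H$ of $\mu_H$ by at most $q/N$. The bounded differences inequality gives
\[
\Prob\big(|F_H(x)-\E F_H(x)|>\eps\big)\le2\exp\Big(-\frac{\eps^2N^2}{4d\sqrt n}\Big),
\]
which is summable in $n$. Almost surely, then, $F_H(x)-\E F_H(x)\to0$ for every rational $x$. Since $(\E\mu_H)$ is tight, this implies $L(\mu_H,\E\mu_H)\to0$ almost surely. Together with \eqref{eq:mean} and \eqref{eq:dual}, this proves (i).
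\end{proof}

\subsection{Derivation of the consequences}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We have $\mu_n(\{0\})\ge1-(r_1+r_2)/d$, and the law \eqref{eq:KM} has no atom. So the rank conditions are necessary. Under these conditions, $y_1,y_2\to c/2$, and $\beta_n$ converges to $\Ber(c/2)\boxplus\Ber(c/2)$. The classical $R$-transform computation shows that this law has Cauchy transform
\[
\frac{c-1+\sqrt{(z-1)^2-c(2-c)}}{z(z-2)},
\]
where the square root behaves like $z$ at infinity. By Stieltjes inversion, it is $(1-c)\delta_0$ plus $c$ times the law \eqref{eq:KM}. Hence $\nu_n$ converges to \eqref{eq:KM}, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
An invertible affine map of the block does not change $P=P_t$. So $P$ projects onto the span of independent vectors $a_1,\dots,a_p$, where $a_l$ is the centred and normalised sample of $\xi_l$. Write $w_l=w_n(\xi_l)$.

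Let $P^{(l)}$ project onto the span of all these vectors except $a_l$, and let $M_l=K-P^{(l)}$. The projection $M_l$ is exchangeable and independent of $a_l$, and $\tr M_l\ge n-p\ge\eps N$. Moreover,
\[
P=P^{(l)}+u_lu_l^\top,\qquad u_l=\frac{M_la_l}{|M_la_l|},
\]
with $u_l=0$ if $M_la_l=0$.

\emph{Lower bound.} Let $g_l=\E[u_l(1)^2\mid a_l]$, which differs from $\E[P_{11}\mid a_l]$ by a constant. By independence and Bessel's inequality, $v_t\ge\sum_l\Var g_l$. Exchangeability gives $\E g_l\le1/n$, and also $\E M_l=\alpha_lK$ with $\alpha_l\ge\eps$. Since $|M_la_l|\le1$, Jensen's inequality yields
\[
g_l\ge\E\big[(M_la_l)(1)^2\mid a_l\big]\ge\eps^2a_l(1)^2 .
\]
Thus $\Var g_l\ge\eps^4w_l/n-1/n^2$, and we sum over $l$.

\emph{Upper bound.} By the Efron--Stein inequality and exchangeability,
\[
v_t\le\sum_l\E u_l(1)^4=\frac1n\sum_l\E\sum_ju_l(j)^4 .
\]
The matrix $a_la_l^\top$ is the projection of a block of size one. It is therefore admissible, with $y\le1/N$ and $v\le w_l/n$. For real symmetric $B$ with $B\one=0$, Lemma~\ref{lem:second} gives
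\[
\E(a_l^\top Ba_l)^2\le\frac Cn\Big(w_l+\frac1n\Big)\big(\tr B^2+(\tr B)^2\big).
\]
We apply this conditionally on $M_l$, first to $B=M_le_je_j^\top M_l$ for each $j$, and then to the traceless matrix $B=M_l-N^{-1}(\tr M_l)K$. We obtain
\begin{equation}\label{eq:two}
\E\sum_j(M_la_l)(j)^4\le C\Big(w_l+\frac1n\Big),\qquad
\Prob\Big(a_l\ne0,\ |M_la_l|^2<\frac\eps2\Big)\le\frac C{\eps^2}\Big(w_l+\frac1n\Big).
\end{equation}
On the event in the second estimate, we bound $\sum_ju_l(j)^4$ by $1$. Outside it, we bound this sum by $4\eps^{-2}\sum_j(M_la_l)(j)^4$. Hence $\E\sum_ju_l(j)^4\le C\eps^{-2}(w_l+1/n)$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DAN}]
In Proposition~\ref{prop:indep}, we now have $W=p_tw_n(\xi)/n$. Since $d-\max_tp_t\ge\eps d$, condition (iv) of Theorem~\ref{thm:main} is equivalent to $w_n(\xi)\to0$. As $\|a\|_\infty^4\le\sum_ja(j)^4\le\|a\|_\infty^2$, this means that $\|a\|_\infty\to0$ in probability.

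Choose two disjoint compact intervals charged by the law of $\xi$. With probability tending to one, each contains at least a fixed positive fraction of the sample $x$. On that event, $|Kx|^2\ge\gamma n(1+\bar x^2)$ for a constant $\gamma>0$, so
\[
0<|Kx|\le|x|\le(1+1/\gamma)^{1/2}|Kx| .
\]
Also, $\|Kx\|_\infty$ and $\|x\|_\infty$ differ by at most $|\bar x|\le|x|/\sqrt n$. Therefore $\|a\|_\infty\to0$ in probability if and only if $\max_jx_j^2/\sum_jx_j^2\to0$ in probability. By a theorem of \citet{OBrien}, see also \citet{GGM}, this holds if and only if $\xi$ is in the domain of attraction of the normal law.

For the last assertion, it remains to check the rank conditions of Corollary~\ref{cor:two} when $w_n(\xi)\to0$. In the notation of the previous proof, $r_t\ge\#\{l:u_l\ne0\}$. Since $\Prob(a_l=0)\to0$, the second estimate in \eqref{eq:two} gives $\E r_t/p\to1$.
\end{proof}

\end{document}
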